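# Minimax Sparse Reduced Rank Regression under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a $p\times q$ regression coefficient matrix with rank at most $r$ and at most $k$ nonzero entries, when the noise entries are independent and have only a bounded $(1+\delta)$th moment. The usual convex relaxation of these constraints is a weighted sum of the nuclear norm and the entrywise $\ell_1$ norm. We show that it loses only a constant factor. Let $\delta>1$, $N=\max(p,q)$ and $r\le k\le rN$. The minimax squared Frobenius risk over well-conditioned designs is of order
$$
\frac1n\Big\{k\,(rN/k)^{2/(1+\delta)}+r\,(pq/r)^{2/(1+\delta)}\Big\},
$$
and penalized least squares attains it. This risk can be smaller, by a power of the dimension, than that of either penalty alone, in contrast with the known limitations of combined penalties in Gaussian models. For designs with $m$ replicates per condition, we determine the minimax rate for every $m$. For $\delta\le1$ and $m\ge3$, our upper and lower bounds for these designs differ by one replicate, and they match when $m^2\gtrsim\log(pq)$.

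## 1 Introduction

In regression with many responses, one often expects that a few latent factors drive the responses and that most coefficients vanish. The coefficient matrix is then both sparse and of low rank. The noise in such data is frequently heavy-tailed, and there may be little to average. A perturbation experiment in genomics, for instance, can record thousands of genes with two or three replicates per condition. A large noise entry is then hard to tell from a large coefficient.

Tan, Sun and Witten (2018) proposed minimizing the Huber loss over matrices with rank at most $r$ and at most $k$ nonzero entries. They relaxed the two constraints to a weighted sum of the nuclear and $\ell_1$ norms. Building on Sun et al. (2020), they proved a Frobenius error bound of order $\sqrt k\,\{\log(pq)/n\}^{\min\{\delta/(1+\delta),1/2\}}$ for bounded designs with $n\gtrsim k^2\log(pq)$. The $\ell_1$ penalty alone satisfies the same bound. Indeed, their analysis requires that penalty to dominate, and treats the nuclear norm as a perturbation.

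Other work suggests that there is little more to gain. The oracle inequality of Richard et al. (2012) interpolates between the bounds for the two single penalties. In Gaussian models, for a matrix that is constant on a block, the combination improves on the better single norm by at most a logarithmic factor (Oymak et al., 2015; Richard et al., 2014; Kliesch et al., 2019). These results leave a question open. Under heavy-tailed noise, how much does the combined penalty lose over the set that it was designed to relax, and does the nuclear norm contribute anything?

In this paper, we show that the relaxation attains the minimax rate, with no logarithmic loss, and that both norms are needed. As an example, suppose that a $p\times p$ matrix of rank one with $\sqrt p$ nonzero entries is observed in noise with six moments. The combined penalty has risk of order $p^{2/3}$, which is optimal. Each penalty alone has risk at least of order $p$, even when the matrix is constant on a block. The combination also has worst-case risk at least of order $p$ when its weight lies in the range covered by the theory of Tan et al. (2018).

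The reason is that the two norms absorb different parts of the noise. The bulk of the noise has small entries and a large operator norm. The outliers have large entries, but they mostly lie in different rows and columns, so their operator norm is comparatively small. The $\ell_1$ norm handles the bulk and the nuclear norm handles the outliers. For Gaussian data, a split of this kind underlies covariance thresholding and the analysis of semidefinite programs for sparse principal components (Deshpande and Montanari, 2016; d'Orsi et al., 2020), where it saves a logarithm.

The closest minimax result is due to Comminges et al. (2021), who found the rate for sparse vectors under polynomial tails. It is the case $q=m=1$ of ours. Yang et al. (2016) and Ma et al. (2020) treated low rank matrices with few nonzero rows and columns under Gaussian noise. General heavy-tailed minimax theory has recently been developed for constrained means (Peng et al., 2026) and for random-design regression (Li and Neykov, 2026). We know of no earlier minimax rate under joint rank and cardinality constraints with heavy tails.

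**Notation:** We write $\|A\|_F$, $\|A\|_2$ and $\|A\|_*$ for the Frobenius, operator and nuclear norms, and $\|A\|_{1,1}$ and $\|A\|_{\infty,\infty}$ for the entrywise $\ell_1$ and maximum norms. The function $\psi_t(x)=\mathrm{sign}(x)\min(|x|,t)$ acts entrywise on matrices. Let
$$
a=1+\delta,\qquad \alpha=\min\{\delta/(1+\delta),1/2\},\qquad N=\max(p,q).
$$
We assume throughout that $N\ge2$, $1\le r\le\min(p,q)$ and $r\le k\le rN$. The constants $c$ and $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\delta$.

## 2 Sparse Reduced Rank Regression with Two Penalties

### 2.1 Formulation

We observe
$$
Y=XA^*+E, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ is fixed, $E\in\mathbb R^{n\times q}$ is noise, and $A^*$ belongs to
$$
\Theta=\{A\in\mathbb R^{p\times q}:\ \mathrm{rank}(A)\le r,\ A\text{ has at most }k\text{ nonzero entries}\}.
$$
No bound is placed on the size of the entries. The relaxation of Tan et al. (2018) is
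$$
\underset{A}{\text{minimize}}\ \ \frac1n\ell_\tau(Y-XA)+\lambda\big(\|A\|_*+\gamma\|A\|_{1,1}\big), \tag{2}
$$
where the Huber loss $\ell_\tau(z)=\int_0^z\psi_\tau$ is summed over entries. The choice $\tau=\infty$ gives squared error loss. Their theory assumes $\gamma>2.5$, whereas we will take $\gamma=\sqrt{r/k}$.

To see how averaging changes the answer, we also study a specific family of designs.

**Definition 1 (Replicated Design).** In the design with $m$ replicates, $n=mp$ and $X$ consists of $m$ stacked copies of $I_p$. Equivalently, we observe $Y^{(l)}=A^*+E^{(l)}$ for $l=1,\dots,m$. We call each position $(i,j)$ a *cell*.

### 2.2 Algorithm

For general designs we use (2) as it stands. For replicated designs, we first reduce each cell to one number. This number is an estimate of the mean, clipped at the largest magnitude that the replicates jointly support. Combining tests at many confidence levels is in the spirit of Devroye et al. (2016).

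Let $m_\delta=m$ if $\delta>1$. If $\delta\le1$, assume $m\ge3$ and let $m_\delta=m-1$. Let $\sigma$ be the noise scale in Condition 1 below, let $\delta'=\min(\delta,1)$, and let $x_0\ge e^2$ be a sufficiently large constant depending only on $\delta$.

**Algorithm 1.**

1. For each cell, let $y_1,\dots,y_m$ be its observations divided by $\sigma$.

   (a) If $m\le2$, let $\bar y$ be their mean. Otherwise, let $\bar y$ be the median of the means of three disjoint groups of size $\lfloor m/3\rfloor$.

   (b) Call $x\in\{2^jm^{-\alpha}:j=0,1,\dots\}$ *supported* if, for one choice of sign, either of the following holds:
   - $x\le x_0$ and $m^{-1}\sum_l\psi_{\tau(x)}(\pm y_l)\ge x/2$, where $\tau(x)=\{4(1+x_0)^2/x\}^{1/\delta'}$;
   - $x>x_0$ and $\pm y_l>x/2$ for all but at most $j(x)=\max\{\lfloor m/\log x\rfloor,\,m-m_\delta\}$ indices $l$.

   (c) Let $T$ be twice the largest supported $x$, or zero if there is none. Set the corresponding entry of $Z$ to $\sigma\psi_T(\bar y)$.

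2. Return the solution $\tilde A$ of
$$
\underset{A}{\text{minimize}}\ \ \tfrac12\|Z-A\|_F^2+\lambda\big(\|A\|_*+\gamma\|A\|_{1,1}\big). \tag{3}
$$

Problem (3) is an instance of (2), so the alternating direction algorithm of Tan et al. (2018) solves it.

## 3 Statistical Theory

**Condition 1 (Independent Entries with a Bounded Moment).** The entries of $E$ are independent, have mean zero, and satisfy $\mathbb E|E_{ij}|^{1+\delta}\le\sigma^{1+\delta}$.

The entries need not be symmetric or identically distributed. Unlike Tan et al. (2018), we do require independence within each row.

**Condition 2 (Eigenvalues).** The eigenvalues of $X^{\mathsf T}X/n$ lie in $[\kappa_{\rm lower},\kappa_{\rm upper}]$, where $\kappa_{\rm lower}>0$.

Condition 2 implies $n\ge p$. We impose no other condition on the sample size, no bound on the entries of $X$, and no restriction on $q$.

**Definition 2 (Rate Function).** Let $L_1=\log(erN/k)$ and $L_2=\log(epq/r)$. Define
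$$
\phi_m(L)=\big\{e^{L/(\alpha am)}-1\big\}^{\alpha},\qquad 
\Psi_m=\sqrt k\,\phi_m(L_1)+\sqrt r\,\phi_m(L_2).
$$

We have $\phi_m(L)\asymp(L/m)^\alpha$ for $L\le m$, and $\phi_m(L)\asymp e^{L/(am)}$ for $L\ge m$. In particular,
$$
\Psi_1\asymp\sqrt k\,(rN/k)^{1/(1+\delta)}+\sqrt r\,(pq/r)^{1/(1+\delta)}. \tag{4}
$$
In the next two theorems, $C_0$ is a sufficiently large constant depending only on $\delta$.

**Theorem 1.** Suppose that Conditions 1 and 2 hold with $\delta>1$. Let $\hat A$ solve (2) with
$$
\tau=\infty,\qquad\gamma=\sqrt{r/k},\qquad\lambda=C_0\,\sigma\Psi_1\sqrt{\kappa_{\rm upper}/(nr)} .
$$
Then, for every $A^*\in\Theta$,
$$
\big(\mathbb E\|\hat A-A^*\|_F^2\big)^{1/2}+\frac{\mathbb E\|\hat A-A^*\|_*}{\sqrt r}\ \lesssim\ \frac{\sqrt{\kappa_{\rm upper}}}{\kappa_{\rm lower}}\cdot\frac{\sigma\Psi_1}{\sqrt n}.
$$

**Theorem 2.** Consider the design with $m$ replicates under Condition 1, with $m\ge3$ if $\delta\le1$. Run Algorithm 1 with $\gamma=\sqrt{r/k}$ and $\lambda=C_0\sigma\Psi_{m_\delta}/\sqrt r$. Then, for every $A^*\in\Theta$,
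$$
\big(\mathbb E\|\tilde A-A^*\|_F^2\big)^{1/2}+\frac{\mathbb E\|\tilde A-A^*\|_*}{\sqrt r}\ \lesssim\ \sigma\Psi_{m_\delta}.
$$

The *maximum risk* of an estimator is the supremum of its mean squared Frobenius error over $A^*\in\Theta$ and over noise laws satisfying Condition 1.

**Theorem 3.** For every $\delta>0$ and $m\ge1$, every estimator has maximum risk $\gtrsim\sigma^2\Psi_m^2$ in the design with $m$ replicates. If $\delta\ge1$, this holds even for i.i.d. symmetric noise with a known law.

For $\delta>1$, the minimax risk in the replicated design is therefore of order $\sigma^2\Psi_m^2$, for all $m$. Appending zero rows to $I_p$ and rescaling shows that, for every $n\ge p$, some design with $X^{\mathsf T}X=nI_p$ has minimax risk $\gtrsim\sigma^2\Psi_1^2/n$. Hence the convex program (2) attains the minimax rate over well-conditioned designs. No method, including the non-convex one that it relaxes, does better by more than a constant factor.

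The two terms in (4) have a simple meaning. The first corresponds to the $k$ largest noise entries within $r$ rows or columns. The second corresponds to the $r$ largest noise entries in the whole matrix. Each of these configurations belongs to $\Theta$, so it can be mistaken for signal. Theorem 1 shows that the relaxation admits no substantially worse configuration.

When $m\ge\log(epq)$, inequality (6) below gives
$$
\Psi_m\asymp\sqrt k\,\Big\{\frac{\log(erN/k)}{m}\Big\}^{\min\{\delta/(1+\delta),1/2\}} .
$$
This has the form of the bound of Tan et al. (2018), with a smaller logarithm. In that regime, the tails affect only the effective sample size. With a bounded number of replicates, they also change the effective dimension, through the product $(1+\delta)m$.

For $\delta\le1$, the upper bound involves $\Psi_{m-1}$ and the lower bound involves $\Psi_m$. Since $\phi_{m-1}(L)=\phi_m\{L+L/(m-1)\}$, inequality (5) below shows that these have the same order when $m^2\gtrsim\log(pq)$.

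## 4 Comparison with a Single Penalty

We now show that neither structure suffices alone. In the replicated design, call an estimator *permutation equivariant* if permuting the $pq$ cells permutes the estimate in the same way. Examples are the $\ell_1$-penalized Huber estimator and any thresholding rule applied cell by cell.

Call an estimator *rotation equivariant* if replacing each $Y^{(l)}$ by $O_1Y^{(l)}O_2$, for orthogonal $O_1$ and $O_2$, transforms the estimate in the same way. Examples are nuclear norm penalized least squares and classical reduced rank regression.

**Theorem 4.** Consider the design with $m$ replicates, with $\delta>1$ and $k\le pq/2$.

(a) Every permutation equivariant estimator has maximum risk $\gtrsim\sigma^2k\,\phi_m^2\{\log(epq/k)\}$.

(b) Every rotation equivariant estimator has maximum risk $\gtrsim\sigma^2rN/m$.

(c) Let $m=1$. For any fixed $\lambda$, $\tau$ and $\gamma\ge2.5$, the solution of (2) has maximum risk $\gtrsim\sigma^2k(pq/k)^{2/(1+\delta)}$. If the solution is not unique, we take the least favorable one.

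When $r=1$ and $k=s_us_v$, with $s_u\le p$ and $s_v\le q$, parts (a) and (b) already hold over the multiples of the indicator of one $s_u\times s_v$ block.

Table 1 illustrates the gap. The order of the risk with both penalties follows from Theorems 2 and 3. The other two rows are the lower bounds of Theorem 4.

**Table 1.** Order of the maximum risk when $p=q$, $r=1$, $k\asymp\sqrt p$ and $\sigma=1$, with $m$ and $\delta>1$ fixed.

| $(1+\delta)m$ | 4 | 6 | 8 | 12 |
|---|---|---|---|---|
| Both penalties | $p$ | $p^{2/3}$ | $p^{5/8}$ | $p^{7/12}$ |
| Sparsity alone, at least | $p^{5/4}$ | $p$ | $p^{7/8}$ | $p^{3/4}$ |
| Rank alone, at least | $p$ | $p$ | $p$ | $p$ |

## 5 Discussion

The sum of the nuclear and $\ell_1$ norms is a rate-optimal relaxation of joint rank and cardinality constraints. Under heavy tails it can beat both of its components by a power of the dimension, provided that the nuclear norm receives enough weight.

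The results have limitations. The tuning uses $r$, $k$, $\delta$ and $\sigma$. For $\delta\le1$ and $m^2\ll\log(pq)$, we have not determined the exact rate in general. We make no optimality claim for the smaller class in which each singular vector has a prescribed sparsity.

Theorem 1 is also optimal only for the least favorable design. Suppose that the design has bounded entries and eigenvalues of constant order, that $\delta\ge1$, and that $n\gtrsim k^2\log(pq)$. Then the squared error bound of Tan et al. (2018) is within a logarithm of the oracle risk $k/n$, so no polynomial gain is possible. Replicated designs connect these two kinds of behavior, which suggests a further question:

> *Which feature of a general design, possibly with $p>n$, plays the role of the number of replicates?*

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* **44** 2479–2506.

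Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields* **107** 383–400.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Annals of Statistics* **49** 1347–1377.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* **17**.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* **44** 2695–2725.

d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. In *FOCS*.

Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.

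Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* **133** 1273–1282.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statistica Sinica* **30**.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis* **262** 2272–2288.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* **61** 2886–2908.

Peng, T., Prasadan, A. and Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.

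Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

Richard, E., Savalle, P.-A. and Vayatis, N. (2012). Estimation of simultaneously sparse and low rank matrices. In *ICML*.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* **115** 254–265.

Tan, K. M., Sun, Q. and Witten, D. (2018). Robust sparse reduced rank regression in high dimensions. arXiv:1810.07913.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probability Theory and Related Fields* **150** 471–509.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* **36** 299–303.

Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *Journal of Machine Learning Research* **17**.

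## A Proofs of Theorems 1 and 2

By scaling, we take $\sigma=1$ in all proofs. We start with two elementary facts.

First, $\phi_m(L)=e^{L/(am)}\{1-e^{-L/(\alpha am)}\}^\alpha$, and the expression in braces is increasing, concave and zero at the origin. Hence, for $L>0$ and $s\ge0$,
$$
e^{s/(am)}\phi_m(L)\le\phi_m(L+s)\le(1+s/L)^\alpha e^{s/(am)}\phi_m(L). \tag{5}
$$
Second, let $L_0=\log(eN)=L_1+\log(k/r)$. Then
$$
1\le L_1\le L_0\le L_2\le2L_0\le2(k/r)L_1. \tag{6}
$$

Let $\Omega(A)=\|A\|_*/\sqrt r+\|A\|_{1,1}/\sqrt k$. When $\gamma=\sqrt{r/k}$, the penalty equals $\lambda\sqrt r\,\Omega(A)$. For a random $p\times q$ matrix $G$, define
$$
d_\rho(G)=\sup_{\|\Delta\|_F\le1}\{\langle G,\Delta\rangle-\rho\,\Omega(\Delta)\},\qquad
\mathcal C(G)=\inf_{\rho\ge0}\Big[\rho+\{\mathbb E\,d_\rho(G)^2\}^{1/2}\Big].
$$
We call $\mathcal C(G)$ the *cost* of $G$. Write $G\preceq H$ if $\mathbb Ef(G)\le\mathbb Ef(H)$ for every convex $f$. The cost has three properties, which we use freely.

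- It is homogeneous and subadditive, including over series with almost surely finitely many nonzero terms. This follows from $d_{\sum\rho_l}(\sum G_l)\le\sum d_{\rho_l}(G_l)$.
- It is at most each of $\sqrt k\operatorname{ess\,sup}\|G\|_{\infty,\infty}$, $\sqrt r\operatorname{ess\,sup}\|G\|_2$ and $(\mathbb E\|G\|_F^2)^{1/2}$, by norm duality.
- If $G\preceq H$, then $\mathcal C(G)\le\mathcal C(H)$, because $d_\rho$ is convex and nonnegative.

The following lemmas are proved in Appendix C.

**Lemma 1 (Oracle Inequality).** Let $A^*\in\Theta$, and suppose that all eigenvalues of $X^{\mathsf T}X$ are at least $\kappa>0$. Let $\hat A$ minimize $\frac12\|Y-XA\|_F^2+\rho\,\Omega(A)$, where $\rho>2\,\mathcal C\{X^{\mathsf T}(Y-XA^*)\}$. Then
$$
(\mathbb E\|\hat A-A^*\|_F^2)^{1/2}\le6\rho/\kappa,\qquad\mathbb E\,\Omega(\hat A-A^*)\le72\rho/\kappa .
$$

**Lemma 2 (Sparse Layer).** Let $U\in\mathbb R^{n\times p}$ satisfy $\|U\|_2\le1$. Let $B\in[-1,1]^{n\times q}$ have independent entries with $\mathbb P(B_{ij}\ne0)\le e^{-L}$, where $L\ge1$. Then $H=U^{\mathsf T}(B-\mathbb EB)$ satisfies
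$$
\mathcal C(H)\lesssim
\begin{cases}
\sqrt k\,e^{-(L-L_1)/2}+\sqrt r\,(1+L_2-L),&L<L_2,\\
\sqrt r\,e^{-(L-L_2)/2},&L\ge L_2 .
\end{cases}
$$

**Lemma 3 (Independent Entries).** Let $m\ge1$, with $m\ge2$ if $\delta\le1$. Let $G\in\mathbb R^{p\times q}$ have independent entries, not necessarily centered, with $\mathbb P\{|G_{ij}|>\phi_m(L)\}\le e^{-L}$ for all $L\ge1$. Then $\mathcal C(G)\lesssim\Psi_m$.

**Lemma 4 (General Design).** If Condition 1 holds with $\delta>1$ and $\|U\|_2\le1$, then $\mathcal C(U^{\mathsf T}E)\lesssim\Psi_1$.

**Lemma 5 (Cell Summary).** Under the assumptions of Theorem 2, every cell satisfies $\mathbb E(Z_{ij}-A^*_{ij})^2\lesssim m^{-2\alpha}$. If $A^*_{ij}=0$, then also $\mathbb P\{|Z_{ij}|>C\phi_{m_\delta}(L)\}\le e^{-L}$ for all $L\ge1$.

*Proof of Theorem 1.* Lemma 4 with $U=X/\sqrt{n\kappa_{\rm upper}}$ gives $\mathcal C(X^{\mathsf T}E)\lesssim\sqrt{n\kappa_{\rm upper}}\,\Psi_1$. Apply Lemma 1 with $\rho=n\lambda\sqrt r$ and $\kappa=n\kappa_{\rm lower}$. ∎

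*Proof of Theorem 2.* Let $G=Z-A^*$, and let $\mathcal S$ be the support of $A^*$. By Lemma 5, $\mathcal C(G_{\mathcal S})\lesssim\sqrt k\,m^{-\alpha}\lesssim\Psi_{m_\delta}$. The entries of $G_{\mathcal S^c}$ are independent, so Lemmas 3 and 5 give $\mathcal C(G_{\mathcal S^c})\lesssim\Psi_{m_\delta}$. Apply Lemma 1 with response $Z$, design $I_p$ and $\rho=\lambda\sqrt r$. ∎

## B Proofs of Theorems 3 and 4

The lower bounds rest on one lemma. As in Comminges et al. (2021), the noise is chosen so that it can imitate the signal.

**Lemma 6 (Block Prior).** In the design with $m$ replicates, fix $K$ disjoint blocks of $b\ge2$ cells. There is a $\theta\gtrsim\phi_m(\log b)$ with the following property. Let $A^*$ equal $\theta$ at one uniformly chosen cell of each block, independently across blocks, and zero elsewhere. Then, for suitable noise satisfying Condition 1 given $A^*$, every estimator has average risk at least $K\theta^2/10$.

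If $\delta\ge1$, the noise can be taken i.i.d., symmetric and independent of $A^*$. If also $b<2^{m+1}$, it can be taken Gaussian.

*Proof of Theorem 3.* Fix $r$ rows or $r$ columns of length $N$. Among their cells, form $K=\min(k,\lfloor rN/2\rfloor)\ge k/3$ blocks of size $b=\lfloor rN/K\rfloor\ge2$. The prior of Lemma 6 is supported on $\Theta$, and $L_1\le\log b+2$. By (5), the maximum risk is $\gtrsim k\phi_m^2(L_1)$.

Next, form $K=r$ blocks of size $b=\lfloor pq/r\rfloor\ge2$ from all the cells. Any matrix with $r$ nonzero entries lies in $\Theta$, and $L_2\le\log b+2$. So the maximum risk is also $\gtrsim r\phi_m^2(L_2)$. ∎

*Proof of Theorem 4.* (a) Apply Lemma 6 with $K=k$ and $b=\lfloor pq/k\rfloor$. Under i.i.d. noise, a permutation equivariant estimator has the same risk at all matrices with $k$ entries equal to $\theta$ and the rest zero. This common risk is at least $k\theta^2/10$, which has the stated order by (5). The $k$ entries can be placed in $r$ rows or columns, or in an $s_u\times s_v$ block.

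(b) Apply Lemma 6 with $K=\lfloor rN/2\rfloor$ blocks of size two inside $r$ rows or columns. Under Gaussian noise, some matrix of rank at most $r$ then has risk $\gtrsim rN/m$. Rotating this matrix does not change the risk. It can be rotated to a diagonal matrix in $\Theta$ or, if $r=1$, to a multiple of the indicator of any block.

(c) Put $\mu=n\lambda$ and $t=\gamma\mu$. The optimality condition is
$$
\psi_\tau(Y-\hat A)=tS+\mu V,\qquad S\in\partial\|\hat A\|_{1,1},\quad V\in\partial\|\hat A\|_* ,
$$
and the entries of $S$ and $V$ lie in $[-1,1]$. Suppose first that $\tau\le t+\mu$. If $E=0$ and $A^*$ has a single nonzero entry, then zero is a solution however large that entry is. The maximum risk is therefore infinite.

Suppose that $\tau>t+\mu$. Then no residual is clipped, and $\|Y-\hat A\|_{\infty,\infty}\le t+\mu\le1.4t$. Consider two instances.

- Let $E=0$, and let $A^*\in\Theta$ have $k$ entries larger than $1.4t$. At these cells $S_{ij}=1$, so the error is at least $t-\mu\ge0.6t$. The risk is at least $0.36kt^2$.
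- Let $A^*=0$ and $x=(pq/k)^{1/a}$. Let $E_{ij}$ equal each of $\pm x$ with probability $k/(2pq)$, and zero otherwise. The risk is at least $k(x-1.4t)_+^2$.

The first bound is at least $0.09kx^2$ if $t\ge x/2$, and the second is if $t<x/2$. ∎

## C Proofs of the Lemmas in Appendices A and B

### C.1 Proof of Lemma 1

Let $\Delta=\hat A-A^*$ and $G=X^{\mathsf T}(Y-XA^*)$. Since $G-X^{\mathsf T}X\Delta\in\rho\,\partial\Omega(\hat A)$,
$$
\|X\Delta\|_F^2\le\langle G,\Delta\rangle+\rho\{\Omega(A^*)-\Omega(\hat A)\}.
$$
Splitting over the support of $A^*$ gives $\|A^*\|_{1,1}-\|\hat A\|_{1,1}\le2\sqrt k\|\Delta\|_F-\|\Delta\|_{1,1}$. Let $P$ and $Q$ project onto the column and row spaces of $A^*$. The matrices $P\Delta Q$ and $\Delta-P^\perp\Delta Q^\perp$ have ranks at most $r$ and $2r$, so
$$
\|\hat A\|_*\ge\|P\hat AQ\|_*+\|P^\perp\Delta Q^\perp\|_*\ge\|A^*\|_*+\|\Delta\|_*-3\sqrt r\|\Delta\|_F .
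$$
Thus $\Omega(A^*)-\Omega(\hat A)\le5\|\Delta\|_F-\Omega(\Delta)$, and
$$
\kappa\|\Delta\|_F^2+\tfrac\rho2\Omega(\Delta)\le\{5\rho+d_{\rho/2}(G)\}\|\Delta\|_F .
$$
Since $d_\rho$ is nonincreasing in $\rho$ and $\mathcal C(G)<\rho/2$, we have $\mathbb E\,d_{\rho/2}(G)^2\le\rho^2/4$. Both bounds follow. ∎

### C.2 Proof of Lemma 2

We have $\mathbb E\|H\|_F^2\le\|U\|_F^2\,qe^{-L}\le pqe^{-L}\le re^{L_2-L}$, which settles the case $L\ge L_2$.

For $L<L_2$, we compare trace moments with those of a small dense matrix. This adapts the compression argument of Bandeira and van Handel (2016) to a product of a deterministic and a random matrix. For operator norm bounds on such products, see Vershynin (2011).

**Reduction to a Poisson model.** Let $\omega=e^{1-L}\le1$. Let $W\in\mathbb R^{n\times q}$ have i.i.d. entries, each the difference of two independent Poisson variables with mean $\omega/2$. Their even cumulants equal $\omega$ and their odd cumulants vanish. Also $\mathbb P(|W_{ij}|\ge1)\ge\omega e^{-\omega}\ge e^{-L}$, so Lemma 7 gives $B-\mathbb EB\preceq2W$.

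Put $P=UU^{\mathsf T}$, so that $\|P\|_2\le1$ and $\|P\|_*\le p$. For every integer $h\ge1$,
$$
\mathbb E\operatorname{tr}(H^{\mathsf T}H)^h\le4^h\,\mathbb E\operatorname{tr}(W^{\mathsf T}PW)^h. \tag{7}
$$

**Cumulant expansion.** With $j_{2h+1}=j_1$,
$$
\operatorname{tr}(W^{\mathsf T}PW)^h=\sum_{i,j}\ \prod_{t=1}^{2h}W_{i_tj_t}\prod_{l=1}^hP_{i_{2l-1}i_{2l}}1\{j_{2l}=j_{2l+1}\}.
$$
The moment–cumulant formula gives
$$
\mathbb E\prod_tW_{i_tj_t}=\sum_\pi\omega^{|\pi|}\,1\{(i_t,j_t)\text{ is constant on each block of }\pi\},
$$
where $\pi$ ranges over the partitions of $\{1,\dots,2h\}$ into blocks of even size.

Fix $\pi$, and form two multigraphs whose vertices are its blocks. The first has an edge for each pair $\{2l-1,2l\}$. The second has an edge for each pair $\{2l,2l+1\}$, read cyclically. Let $c_1$ and $c_2$ be their numbers of connected components. The sum over $j$ equals $q^{c_2}$. The sum over $i$ factors over the components of the first graph.

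We claim that each factor has absolute value at most $p$; related bounds appear in Mingo and Speicher (2012). All degrees are even, so the component has an Euler circuit, visiting vertices $v_1,\dots,v_g$ in order. The factor is the sum of $P_{i_1i_2}\cdots P_{i_gi_1}$ subject to $i_t=i_{t'}$ whenever $v_t=v_{t'}$. Write each constraint as $1\{i_t=i_{t'}\}=\mathbb E(\epsilon_{i_t}\epsilon_{i_{t'}})$, using an independent sequence of random signs for each constraint. The factor becomes
$$
\mathbb E\operatorname{tr}(S_1PS_2P\cdots S_gP),
$$
where the $S_t$ are diagonal sign matrices. Its absolute value is at most $\|P\|_*\le p$, as claimed. Therefore
$$
\mathbb E\operatorname{tr}(W^{\mathsf T}PW)^h\le\sum_\pi\omega^{|\pi|}p^{c_1}q^{c_2}, \tag{8}
$$
with equality when $P=I_p$.

**Compression.** Form a bipartite multigraph on the $c_1+c_2$ components, in which each block joins the two components that contain it. This graph is connected, so $|\pi|\ge c_1+c_2-1$. Let $D=\lceil N\omega\rceil+h^2$. Since $\omega\le1$,
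$$
\omega^{|\pi|}p^{c_1}q^{c_2}\le pq\omega\,(N\omega)^{c_1+c_2-2}\le pq\omega\,D^{c_1+c_2-2}.
$$
By the equality case of (8), $\sum_\pi D^{c_1+c_2}=\mathbb E\operatorname{tr}(R^{\mathsf T}R)^h$, where $R$ is a $D\times D$ matrix of the same type with $\omega=1$. By Lemma 8 and $h^2\le D$, this is at most $D(CD)^h$.

Take $h=\lceil1+L_2-L\rceil$, so that $pq\omega\le re^h$. Then (7) and (8) give
$$
\mathbb E\operatorname{tr}(H^{\mathsf T}H)^h\le r\mu^{2h},\qquad\mu=C\sqrt D .
$$
Clip the singular values of $H$ at $\mu$. The clipped matrix costs at most $\sqrt r\mu$. The remainder has squared Frobenius norm at most $\mu^{2-2h}\operatorname{tr}(H^{\mathsf T}H)^h$, so it also costs at most $\sqrt r\mu$. Finally, $\sqrt{rD}\lesssim\sqrt{rN\omega}+\sqrt r\,h$ and $rN\omega=ke^{L_1-L}$. ∎

### C.3 Proof of Lemma 3

Write $\phi=\phi_m$. All sums below are over $L\in\{L_1,L_1+1,\dots\}$. With $w_L=\phi(L+1)-\phi(L)$,
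$$
G=\psi_{\phi(L_1)}(G)+\sum_Lw_LB_L,\qquad B_L=\frac{\psi_{\phi(L+1)}(G)-\psi_{\phi(L)}(G)}{w_L}. \tag{9}
$$
The first term costs at most $\sqrt k\,\phi(L_1)$. Each $B_L$ satisfies the assumptions of Lemma 2 with $U=I_p$, and $\mathcal C(\mathbb EB_L)\le\sqrt k\,e^{-L}$. Since $am$ exceeds 2 by an amount bounded below in terms of $\delta$, (5) gives
$$
\sum_Lw_Le^{-(L-L_1)/2}\lesssim\phi(L_1),\qquad\sum_{L\ge L_2}w_Le^{-(L-L_2)/2}\lesssim\phi(L_2). \tag{10}
$$
Hence the levels $L\ge L_2$ have total cost $\lesssim\Psi_m$.

For $L<L_2$, let $s=\min(m,L_0/2)\ge1/2$ and $y_L=1+(L_2-L)/s$. We first show that
$$
\sum_{L<L_2}w_Ly_L^2\lesssim\phi(L_2). \tag{11}
$$
The levels with $\lfloor(L_2-L)/s\rfloor=i$ have $y_L\le i+2$ and total weight at most $\phi(L_2+1-is)$. If $s=m$, this weight is $\lesssim e^{-i/a}\phi(L_2)$ by (5). If $s=L_0/2$, only $i\le4$ occurs, by (6). This proves (11).

**Levels with $L_0+s+1\le L<L_2$.** View the nonzero cells of $B_L$ as the edges of a bipartite graph on the rows and columns, and let $h=\lceil(L_2-L)/s\rceil\le y_L$. The components with at most $h$ edges form a matrix of operator norm at most $\sqrt h$.

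Every other edge lies in a connected set of $h+1$ edges. In a graph of maximum degree $d$, a given vertex lies in at most $(ed)^h$ connected vertex sets of size $h+1$. We apply this standard count to the line graph of the complete bipartite graph, whose degree is less than $2N$. The expected number of remaining edges is then at most
$$
pqe^{-L}(2eNe^{-L})^h\le re^{L_2-L}e^{-sh}\le r .
$$
Thus $\mathcal C(B_L)\le\sqrt{rh}+\sqrt r\le2\sqrt r\,y_L$. By (11), these levels have total cost $\lesssim\sqrt r\phi(L_2)$.

**Levels with $L<\min(L_2,L_0+s+1)$.** Their total weight is at most $\phi(L_0+s+2)\lesssim\phi(L_0)$. Let $g=\log(k/r)=L_0-L_1$.

If $g\le s$, then $g\le\min(m,L_1)$, so $\phi(L_0)\lesssim\phi(L_1)$ by (5). The bound $\mathcal C(B_L)\le\sqrt k$ then suffices.

If $g>s$, we use Lemma 2 and $1+L_2-L\le2sy_L\le g^2+y_L^2$ to obtain
$$
\mathcal C(B_L)\lesssim\sqrt k\,e^{-(L-L_1)/2}+\sqrt r\,y_L^2+\sqrt r\,g^2 .
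$$
The first two terms are summed by (10) and (11). By (5), the third contributes at most a constant times
$$
\sqrt r\,g^2\phi(L_0)\le\sqrt r\,g^2(1+g)e^{g/(am)}\phi(L_1)\lesssim\sqrt r\,e^{g/2}\phi(L_1)=\sqrt k\,\phi(L_1).\qquad∎
$$

### C.4 Proof of Lemma 4

Let $\Gamma$ be a $p\times q$ standard Gaussian matrix. Since $\phi_m(L)\ge\sqrt{2L/(am)}$, Lemma 3 applies to $\Gamma/\sqrt{am}$ for every $m$. Letting $m\to\infty$ and using (6) gives
$$
\mathcal C(\Gamma)\lesssim\sqrt{kL_1}+\sqrt{rL_2}\lesssim\sqrt{kL_1}. \tag{12}
$$

By Lemma 7(a), we may assume that the entries of $E$ are symmetric. Let $t=e^{L_1/a}$, and decompose $E$ as in (9), with $e^{L/a}$ in place of $\phi(L)$. The layers $B_L$ are centered, and they satisfy the assumptions of Lemma 2 by Markov's inequality. Since $a>2$, summing geometric series gives
$$
\mathcal C\big[U^{\mathsf T}\{E-\psi_t(E)\}\big]\lesssim\sum_Le^{L/a}\,\mathcal C(U^{\mathsf T}B_L)\lesssim\sqrt k\,e^{L_1/a}+\sqrt r\,e^{L_2/a}\lesssim\Psi_1 .
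$$

It remains to treat $\psi_t(E)$. Let $s=t/\sqrt{L_1}$, and let $\zeta$ be standard normal. We claim that
$$
\mathbb P\{|\psi_t(E_{ij})|>x\}\le C\,\mathbb P(s|\zeta|>x)\qquad\text{for all }x>0 .
$$
This is immediate for $x\le s$ and for $x\ge t$. For $s<x<t$, the left side is at most $s^{-a}=L_1^{a/2}e^{-L_1}$, while $\mathbb P(s|\zeta|>x)\ge\mathbb P(|\zeta|>\sqrt{L_1})\gtrsim L_1^{-1/2}e^{-L_1/2}$. This proves the claim.

By Lemma 7(b), $\psi_t(E)\preceq Cs\,\Gamma'$, where $\Gamma'$ is an $n\times q$ standard Gaussian matrix. The columns of $U^{\mathsf T}\Gamma'$ have covariance $U^{\mathsf T}U$, so adding an independent centered Gaussian matrix yields a copy of $\Gamma$. Hence $U^{\mathsf T}\Gamma'\preceq\Gamma$. By (12),
$$
\mathcal C\{U^{\mathsf T}\psi_t(E)\}\lesssim s\sqrt{kL_1}=t\sqrt k\lesssim\Psi_1 .\qquad∎
$$

### C.5 Proof of Lemma 5

Fix a cell with mean $\theta$, and put $z=\psi_T(\bar y)$ and $\nu=am_\delta$. Let $\mathcal A_x$ be the event that $x$ is supported with the positive sign. We first prove that
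$$
\mathbb P(\mathcal A_x)\le(1+cx^{1/\alpha})^{-\alpha\nu}\ \text{ if }\theta=0,\qquad
\mathbb P(\mathcal A_x^c)\lesssim m^{-2\alpha}x^{-2}\ \text{ if }\theta\ge x. \tag{13}
$$
The event $\mathcal A_x$ is increasing in each $y_l$, so it suffices to consider $\theta\in\{0,x\}$.

**The case $x\le x_0$.** We have $\mathbb E|y_l|^{1+\delta'}\le(1+x_0)^2$. With $\tau=\tau(x)$, it follows that
$$
|\mathbb E\psi_\tau(y_l)-\theta|\le(1+x_0)^2\tau^{-\delta'}=x/4,\qquad\mathbb E\psi_\tau^2(y_l)\le\tau x/4 .
$$
By Bernstein's inequality, both probabilities in (13) are at most $\exp(-cmx/\tau)=\exp(-c'mx^{1/\alpha})$. This implies both bounds.

**The case $x>x_0$.** Write $j=j(x)$. Each event $|y_l-\theta|\ge x/2$ has probability at most $(2/x)^a$. Since $m-j\ge m_\delta-m/\log x$, for $\theta=0$ we have
$$
\mathbb P(\mathcal A_x)\le2^m(2/x)^{a(m-j)}\le(C/x)^\nu ,
$$
where $C$ does not depend on $x_0$. This gives the first bound once $x_0\ge2C$.

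Next, let $j_0=1+m-m_\delta$ and $\eta=(a-2/j_0)/2$. The definition of $m_\delta$ ensures that $\eta>0$. Choose $x_0$ so large that $2^ae\log x\le x^\eta$ for $x>x_0$. Since $j+1\ge\max(j_0,m/\log x)$, for $\theta=x$ we have
$$
\mathbb P(\mathcal A_x^c)\le\binom m{j+1}(2/x)^{a(j+1)}\le\{e(\log x)(2/x)^a\}^{j+1}\le x^{-(2/j_0+\eta)(j+1)}\le x^{-2}e^{-\eta m}.
$$
This completes the proof of (13). The same bounds hold for the negative sign.

**Tail at a zero cell.** On the grid, $x^{1/\alpha}\ge1/m$. Hence the ratio of consecutive values of $(1+cx^{1/\alpha})^{-\alpha\nu}$ is bounded by a constant less than one. A union bound gives
$$
\mathbb P(|z|>2y)\le\mathbb P(T>2y)\le C(1+cy^{1/\alpha})^{-\alpha\nu}.
$$
The right side equals $e^{-L}$ at $y=c^{-\alpha}\phi_{m_\delta}(L+\log C)$. By (5), this value is $\lesssim\phi_{m_\delta}(L)$.

**Mean squared error.** We have $|z-\theta|\le|\bar y-\theta|+(|\theta|-T)_+$. If $m\le2$, then $\delta>1$ and $\mathbb E(\bar y-\theta)^2\le1$. If $m\ge3$, the inequality of von Bahr and Esseen (1965) bounds the centered $(1+\delta')$th absolute moment of each group mean by $2\lfloor m/3\rfloor^{-\delta'}$. The median deviates only if two group means do, so
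$$
\mathbb P(|\bar y-\theta|>um^{-\alpha})\lesssim u^{-2(1+\delta')}.
$$
In both cases, $\mathbb E(\bar y-\theta)^2\lesssim m^{-2\alpha}$.

If $|\theta|<m^{-\alpha}$, then $(|\theta|-T)_+\le m^{-\alpha}$. Otherwise, choose a grid point $x\in(|\theta|/2,|\theta|]$. When $x$ is supported, $T>|\theta|$. By (13), $\mathbb E(|\theta|-T)_+^2\lesssim\theta^2m^{-2\alpha}x^{-2}\lesssim m^{-2\alpha}$. ∎

### C.6 Proof of Lemma 6

The blocks are independent, so it suffices to treat one of them. Let $\mathbb P_0$ be the law of its data when no cell is occupied. Let $\Lambda_j$ be the likelihood ratio when cell $j$ is occupied. By the Cauchy–Schwarz inequality, any guess $\hat J$ of the occupied cell is correct with probability
$$
\frac1b\sum_j\mathbb E_0\big(\Lambda_j1\{\hat J=j\}\big)\le\big(\mathbb E_0\Lambda_1^2/b\big)^{1/2}.
$$
We will arrange that $\mathbb E_0\Lambda_1^2\le\max(b/2,b^{1/4})$, so that this probability is at most $4/5$. The candidates are at distance $\sqrt2\,\theta$ from each other. The risk in the block is therefore at least $\theta^2/10$.

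**The case $b\ge2^{m+1}$.** Let $\epsilon=(2/b)^{1/m}\le1/2$. Take the noise to be $\theta V$, where $\mathbb P(V=v)\propto\epsilon^{|v|}$ for $v\in\mathbb Z$. Since $\mathbb E|V|^a\lesssim\epsilon$, Condition 1 holds with
$$
\theta=c\epsilon^{-1/a}\gtrsim b^{1/(am)}\ge\phi_m(\log b).
$$
A shift by $\theta$ has likelihood ratio at most $1/\epsilon$ per observation. Hence $\mathbb E_0\Lambda_1^2\le\epsilon^{-m}=b/2$.

**The case $b<2^{m+1}$.** Let $\epsilon=(\log b)/(4m)\le1/2$, so that $\phi_m(\log b)\lesssim\epsilon^\alpha$. If $\delta\ge1$, take $N(0,c^2)$ noise and $\theta=c\sqrt\epsilon$. Then $\mathbb E_0\Lambda_1^2=e^{m\epsilon}=b^{1/4}$.

If $\delta<1$, let $x=\epsilon^{-1/a}/2$. In an empty cell, let each observation equal each of $\pm x$ with probability $\epsilon/2$, and zero otherwise. In the occupied cell, let it equal $x$ with probability $\epsilon$, and zero otherwise. Then $\theta=x\epsilon=\epsilon^\alpha/2$, Condition 1 holds, and $\mathbb E_0\Lambda_1^2=(1+\epsilon)^m\le b^{1/4}$. ∎

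## D Technical Lemmas

The following two facts are standard.

**Lemma 7 (Convex Order).** Let $G$ and $H$ be integrable random matrices, each with independent entries.

(a) We have $G-\mathbb EG\preceq2\,\epsilon\circ G$, where $\epsilon$ is an independent matrix of i.i.d. random signs and $\circ$ is the entrywise product.

(b) Suppose that all entries are symmetric and that $\mathbb P(|G_{ij}|>x)\le K\,\mathbb P(|H_{ij}|>x)$ for all $x>0$, where $K\ge1$. Then $G\preceq KH$.

*Proof.* (a) Let $G'$ be an independent copy of $G$, and let $f$ be convex. Then
$$
\mathbb Ef(G-\mathbb EG)\le\mathbb Ef(G-G')=\mathbb Ef\{\epsilon\circ(G-G')\}\le\mathbb Ef(2\epsilon\circ G).
$$

(b) For $x\ge0$, we have $\mathbb E(|G_{ij}|-x)_+\le K\,\mathbb E(|H_{ij}|-x)_+\le\mathbb E(K|H_{ij}|-x)_+$. The even part of a convex function on $\mathbb R$ is a constant plus a nonnegative mixture of the functions $(|\cdot|-x)_+$. So $G_{ij}\preceq KH_{ij}$. Now replace the entries one at a time. ∎

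**Lemma 8.** Let $R$ be a $D\times D$ matrix with i.i.d. entries, each the difference of two independent Poisson variables with mean $1/2$. For $h\ge1$, we have $(\mathbb E\|R\|_2^{2h})^{1/(2h)}\le C(\sqrt D+h)$, where $C$ is universal.

*Proof.* Since $\mathbb P(|R_{ij}|>x)\le e^{e-1}e^{-x}$, Lemma 7(b) allows us to replace the entries by standard Laplace variables, at the cost of a constant factor. For independent centered entries with bounded fourth moments, Latała (2005) gives $\mathbb E\|R\|_2\le C\sqrt D$. Under the product Laplace law, a function $f$ that is 1-Lipschitz in the Euclidean norm satisfies $\mathbb P(f>\mathbb Ef+u)\le Ce^{-cu}$, with universal constants (Bobkov and Ledoux, 1997). Apply this to $f=\|\cdot\|_2$ and integrate. ∎
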